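# A Square Root Law for Local Search over Alignment Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji search for the *Viterbi Alignment* of IBM Model 3 by walking among $m!$ exponentially large subspaces, one for each *alignment generator*. Each iteration makes an improving swap. We determine the worst-case length of this walk for two sentences of $m$ words. If the best swap is always chosen, there are at most $(m!)^{1/2+o(1)}$ iterations. We construct instances on which *every* choice of improving swaps takes at least $(m!)^{1/2-o(1)}$ iterations, so no pivot rule lowers the exponent. A poor choice can take $(m!)^{1-o(1)}$ iterations. The lower bounds use artificial parameter tables with $O(m\log m)$ bits of precision. They also hold for swap local search in the linear assignment problem.

## 1 Introduction

Word alignment matches the $m$ words of a source sentence $\mathbf f$ with the $l$ words of its translation $\mathbf e$. In the IBM models [Brown *et al.*, 1993], the problem is

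$$\mathbf a^*=\underset{\mathbf a}{\operatorname{argmax}}\ Pr(\mathbf f,\mathbf a\mid\mathbf e)\qquad(\textbf{Viterbi Alignment})$$

For Model 3 it is **NP**-hard [Udupa and Maji, 2006], and it is usually attacked by local search.

[Udupa and Maji, 2005] strengthened local search with alignment generators. A generator is an ordering of the source words, and dynamic programming finds the best of the exponentially many alignments that respect it. A swap then leads to a better generator. Each iteration takes polynomial time, but the authors note that they have no polynomial bound on the number of iterations. The trivial bound is $m!$.

We show that, for $l=m$ and the best pivot rule, the worst case is the square root of the trivial bound, up to a factor $2^{O(m\log\log m)}$. In comparison, dynamic programming over subsets of source words, in the manner of [Held and Karp, 1962], solves any Model 3 instance exactly in $O(l3^m)$ arithmetic operations. The heuristic can therefore be superexponentially slower than exact search. Our hard instances are linear assignment problems, whose optimum can even be found in polynomial time.

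Exponential lower bounds for all pivot rules are known for many local searches. They are often proved by making the search simulate a computation [Johnson *et al.*, 1988], [Schäffer and Yannakakis, 1991], and we follow this approach. See [Heimann *et al.*, 2026] for recent results on the travelling salesman problem. [Pak, 2000] found improving paths of length $\Omega(m!)$ for the assignment problem, but a step there may permute along any cycle, and short paths also exist. The quantity $\sqrt{m!}$ appears in the bound of [Manthey and van Rhijn, 2024] on the expected number of 2-optimal tours in random instances. We know of no earlier lower bound $m^{\Omega(m)}$ for swap search that holds for every pivot rule.

Section 2 fixes notation. Section 3 states the results and introduces a machine that swaps can simulate. Section 4 programs this machine to enumerate the perfect matchings of a graph with no 4-cycles. Section 5 proves the upper bound by extending the fingerprint method of [Kleitman and Winston, 1982].

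## 2 Preliminaries

**Definition 1 (Alignment)** *An alignment $\mathbf a$ assigns to each source position $j\in\{1,\dots,m\}$ a target position $a_j\in\{0,\dots,l\}$. Position $0$ is null. The fertility $\phi_i$ is the number of $j$ with $a_j=i$.*

The Model 3 score of $\mathbf a$ is

$$\binom{m-\phi_0}{\phi_0}\mathtt p_0^{\,m-2\phi_0}\mathtt p_1^{\,\phi_0}\prod_{i=1}^l\phi_i!\,\mathtt n(\phi_i|e_i)\prod_{j=1}^m\mathtt t(f_j|e_{a_j})\prod_{j:\,a_j\ne0}\mathtt d(j|a_j,l,m).$$

**Definition 2 (Generator)** *A generator $\mathbf g$ is an ordering of the source positions. Its subspace $\mathcal A^{\mathbf g}$ consists of the alignments whose non-null values are non-decreasing along $\mathbf g$, subject to two bounds. Among the positions $1,\dots,l$, no fertility exceeds $\varphi_{\max}$, and at most $\gamma$ consecutive fertilities are zero.*

Our results hold for all $\gamma\ge0$ and $\varphi_{\max}\ge1$.

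**Swap Operation:** A swap exchanges two values $a_j$ and $a_{j'}$. It preserves all fertilities. It is *improving* if it strictly raises the score.

**Assignment Problems:** Let $w$ be an $m\times m$ matrix over $\mathbb R\cup\{-\infty\}$. We call its rows *words* and its columns *positions*. A permutation $\pi$ has weight $W(\pi)=\sum_jw(j,\pi(j))$. *Swap search* makes swaps that strictly raise $W$ until none is left.

## 3 Framework

### 3.1 Algorithm and Results

We study the following algorithm of [Udupa and Maji, 2005].

**Algorithm 1** Generator Search

1. Let $\mathbf g$ be the identity ordering.
2. Let $\mathbf a$ be a best alignment in $\mathcal A^{\mathbf g}$.
3. If $\mathbf a$ has no improving swap, output it. Otherwise make one, obtaining $\mathbf a'$.
4. Choose $\mathbf g$ with $\mathbf a'\in\mathcal A^{\mathbf g}$ and return to step 2.

A *pivot rule* chooses the swap in step 3. We count one iteration per swap. With this convention, our bounds also cover implementations that make several improving swaps between calls to step 2. They do not cover bundles of swaps that are improving only as a whole.

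In the following theorems, $C$ is an absolute constant and $m$ is sufficiently large.

**Theorem 1** *There is a Model 3 instance with $l=m$ on which Algorithm 1 makes at least $\sqrt{m!}/(\ln m)^{Cm}$ iterations under every pivot rule.*

**Theorem 2** *If step 3 always makes a best swap, Algorithm 1 makes at most $2^l\sqrt{m!}\,(C\ln m)^{2m}$ iterations on every Model 3 instance.*

**Theorem 3** *There is a Model 3 instance with $l=m$ on which some choice of improving swaps gives at least $m!/(\ln m)^{Cm}$ iterations.*

For the lower bounds it suffices to construct assignment problems.

**Lemma 1** *Given $w$ and a starting permutation of finite weight, there is a Model 3 instance with $l=m$ on which the runs of Algorithm 1 are exactly the runs of swap search.*

**Proof:** Relabel so that the start is the identity. Take all words distinct, uniform distortion, $\mathtt p_1=1/2$, $\mathtt n(1|e_i)=1$, and $\mathtt t(f_j|e_i)=\exp(w(j,i))/Z_i$, where $Z_i$ normalizes. Only permutations have positive score, and their scores are proportional to $\exp W(\pi)$. Each subspace contains exactly one permutation, and each permutation lies in exactly one subspace. Hence steps 2 and 4 never change the current permutation. ■

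On these instances, moving a single word gives score zero. So Theorem 1 also applies to the move-and-swap hill climbing of [Brown *et al.*, 1993], started from the same alignment.

The finite entries of our matrices are integers with $O(m\log m)$ bits. This order of precision is necessary, because with $\beta$-bit integers swap search ends within $O(m2^\beta)$ steps.

### 3.2 Theory of Exchange Machines

**Definition 3 (Exchange Machine)** *An exchange machine has finite sets of cells, states and items, with one more item than cells, and a loopless directed graph on the states. An item $v$ may fit a cell $z$, with integer weight $w(v,z)$. A state $u$ may accept $v$, with integer weight $w(v,u)$. Some of the items accepted by $u$ are designated as its entry items.*

A *configuration* consists of a state $u$, a *held* item $v$ accepted by $u$, and a placement of the other items in cells that they fit, one per cell. Its weight is $w(v,u)$ plus the weights of the placed items. There are three kinds of move between configurations.

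1. CELL EXCHANGE: exchange the contents of two cells.
2. HAND EXCHANGE: exchange the held item with the content of a cell.
3. JUMP: follow an arc $u\to u'$, provided that the held item is an entry item of $u'$.

A move is *improving* if it strictly raises the weight. The machine is *forward* if $w(v,u')>w(v,u)$ whenever $u\to u'$ is an arc, $u$ accepts $v$, and $v$ is an entry item of $u'$.

**Lemma 2** *A machine with $I$ items, $J$ states and a starting configuration gives a matrix of order $I+2J$ and a starting permutation with the following properties.*

*(i) Every improving sequence of moves is simulated by an improving sequence of at least as many swaps.*

*(ii) If the machine is forward, every complete run of swap search simulates a maximal improving sequence of moves, using at least as many swaps.*

**Proof:** The positions are the cells, a hub $H$, and a dock $D_u$ and a leaf $L_u$ for each state $u$. The words are the items, and a courier $\tau_u$ and a spoke $\sigma_u$ for each state. The finite entries are as follows.

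- An item $v$ has weight $4w(v,z)$ at a cell $z$ that it fits. It has weight $4w(v,u)+3$ at $L_u$ if $u$ accepts it, and $4w(v,u)$ at $D_u$ if it is an entry item of $u$.
- The spoke $\sigma_u$ has weight $0$ at $H$ and at $L_u$.
- The courier $\tau_u$ has weight $1$ at $H$ and $2$ at $L_u$. It has weight $0$ at $D_u$, and at $L_{u^-}$ for every arc $u^-\to u$.

A configuration with state $u$ is represented in one of four phases.

| Phase | Held item | $\tau_u$ | Word at $H$ |
|---|---|---|---|
| 0 | $D_u$ | some $L_{u^-}$ | $\sigma_{u^-}$ |
| 1 | $D_u$ | $H$ | $\tau_u$ |
| 2 | $D_u$ | $L_u$ | $\sigma_u$ |
| 3 | $L_u$ | $D_u$ | $\sigma_u$ |

All other couriers are in their docks, and all other spokes are at their leaves. The weight of the permutation is four times that of the configuration, plus the phase. We start in phase 3.

Consider a swap that keeps the weight finite. A swap of two items is an exchange of the machine, with four times its gain. No swap is possible between two spokes, two couriers, or a spoke and an item. A swap of a courier with a spoke changes the phase by one.

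A courier can be swapped with an item only if that item is held. Such a swap passes between phases 2 and 3, makes a jump from phase 3 to phase 0, or reverses a jump. A jump of gain $\Delta$ changes the weight by $4\Delta-3$, which is positive exactly when $\Delta>0$.

This proves (i), since after a jump three improving swaps restore phase 3. In a forward machine, reversing a jump is never improving. Moreover, swap search can stop only in phase 3, where every move of the machine is available. This proves (ii). ■

## 4 Lower Bound

We build a machine that enumerates perfect matchings by backtracking. A matching is stored in the locations of items called *tokens*. Each token has about $\sqrt m$ possible locations, and no two tokens share two locations. Thus tokens cannot be swapped directly with one another. To reach the exponent $1/2$, all other parts of the machine must have total size $o(m)$, so we reuse them periodically.

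### 4.1 Construction

**Slots:** Let $k\ge3$ and $s\ge1$, and let $p\ge ks$ be prime. Put

$$n=sp,\qquad K=kn,\qquad N=kK.$$

There are $N+n$ cells called *slots*. We number them $1,\dots,N+n$ and also label them, in lexicographic order, by triples $(b,x,y)$ with $1\le b\le k^2+1$, $1\le x\le s$ and $0\le y<p$. Slots with the same $b$ form a *block*. Slots with the same $(b,x)$ form a *strip*.

A slot $q\le N$ is a *level*, and its *period* is $\lceil q/K\rceil$. For a level $q=(b,x,y)$ and a *choice* $c\in\{1,\dots,s\}$, define

$$h(q,c)=(b+1,\ c,\ (y-cx)\bmod p),\qquad \Gamma(q)=\{h(q,c):1\le c\le s\}.$$

This is part of the usual incidence structure of points and lines over $\mathbb F_p$. It is invariant under a shift by one block, and it has three further properties.

- **(G1)** Each slot of block $b+1$ lies in $\Gamma(q)$ for exactly one $q$ in each strip of block $b$.
- **(G2)** $|\Gamma(q)\cap\Gamma(q')|\le1$ for $q\ne q'$. Two common elements would give $(c-c')(x-x')\equiv0\pmod p$ with $c\ne c'$, and hence $q=q'$.
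- **(G3)** No $h\in\Gamma(q)$ satisfies $h\equiv q\pmod n$. This would require $c=x$ and $x^2\equiv0\pmod p$.

**Items and Other Cells:** The items are:

- a *token* $T_h$ for each slot $h>n$, which we call its *home*;
- a *filler* $F_z$ and two *pointers* $P_z,Q_z$ for each residue $z$ modulo $K$;
- $n$ *blanks*, all with the same weights and all denoted by $O$.

There is a cell $z^*$, called a *store*, for each residue $z$ modulo $K$. The subscripts of fillers and pointers, and the names of stores, are always read modulo $K$. Their blocks are thus defined modulo $k$.

List the pointers as $P_1,Q_1,P_2,Q_2,\dots,P_K,Q_K$. Each consecutive pair has a cell, called a *link*, which only these two items fit, with weight $0$. In total there are $N+n+3K$ items and one fewer cells.

Put $B_q=2K(s+3)^{N+1-q}$ for $1\le q\le N+1$. The remaining fits are below, where $q$ ranges over levels, $h=h(q,c)$, and congruences are modulo $K$.

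| Item | Cells | Weight |
|---|---|---|
| $T_h$ | slot $h$ | $0$ |
| $T_h$ | slot $q$ | $cB_q$ |
| $F_z$ | slots congruent to $z$, and $z^*$ | $0$ |
| $F_h$ | $q^*$ | $-1$ |
| $O$ | every store | $0$ |
| $P_q$ | slots congruent to $h$ | $0$ |
| $P_q$ | $h^*$ | $1$ |
| $Q_q$ | $q^*$ | $0$ |

**Instructions:** Each line of the next table gives an *instruction* for every level $q$ and choice $c$. Lines 4–9 do not involve $c$, and lines 7–8 are omitted for $q=N$. We write

$$h=h(q,c),\qquad A=cB_q,\qquad E=(s+2)B_{q+1},\qquad R=A+E.$$

| Line | In-item | Weight | Out-item | Weight | Continue with |
|---|---|---|---|---|---|
| 1 | $P_q$ | $A$ | $F_h$ | $A+1$ | 2 |
| 2 | $F_h$ | $A+2$ | $P_q$ or $T_h$ | $A+3$ | NEXT or 3, respectively |
| 3 | $T_h$ | $A+4$ | $F_q$ | $5$ | 4 |
| 4 | $F_q$ | $6$ | $O$ | $7$ | 5 |
| 5 | $O$ | $8$ | $P_q$ | $10$ | 6 |
| 6 | $P_q$ | $11$ | $Q_q$ | $12$ | 7, or 9 if $q=N$ |
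| 7 | $Q_q$ | $13$ | $P_{q+1}$ | $14$ | 1 for $(q+1,1)$ |
| 8 | $P_{q+1}$ | $(s+1)B_{q+1}$ | $Q_q$ | $(s+1)B_{q+1}+1$ | 9 |
| 9 | $Q_q$ | $E$ | $F_q$ | $E+1$ | 10 |
| 10 | $F_q$ | $E+2$ | $T_h$ | $R+3$ | 11 |
| 11 | $T_h$ | $R+4$ | $F_h$ | $R+5$ | 12 |
| 12 | $F_h$ | $R+6$ | $Q_q$ | $R+8$ | 13 |
| 13 | $Q_q$ | $R+9$ | $P_q$ | $R+10$ | 14 |
| 14 | $P_q$ | $R+11$ | $F_h$ | $R+12$ | 15 |
| 15 | $F_h$ | $R+13$ | $P_q$ | $R+15$ | NEXT |

NEXT is line 1 for $(q,c+1)$ if $c<s$, and line 8 for $q-1$ if $c=s$ and $q>1$. For $(q,c)=(1,s)$ there is no continuation.

**States:** A level congruent to $0$ or $1$ modulo $K$ forms a *class* by itself. Two other levels are in the same class if they lie in the same strip and have the same parity. Instructions share states as follows.

- In any line other than 10, instructions with the same class and the same choice, if any, share a state.
- In line 10, instructions with the same period and the same $q\bmod n$ share a state, whatever the choice.

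A state accepts the in-items and out-items of its instructions, with the listed weights. Its entry items are the in-items, and its arcs are given by the last column. The weights are well defined, since within a state each item determines every parameter on which its weight depends.

There is one adjustment. If $K\mid q$, then $Q_q$ and $P_{q+1}$ are at opposite ends of the pointer list. In this case the states of lines 7 and 8 accept all pointers. Their weights start at the listed weight of the in-item and rise by one at each step along the list. We call these *winding states*.

### 4.2 Correctness

**Lemma 3** *The only jumps are those that take an out-item to its listed continuation. The machine is forward.*

**Proof:** There are five kinds of item, namely $T,F,O,P,Q$. In each line, the in-item differs in kind from the entry items of every continuation. So it cannot jump.

Distinct successors of a state have disjoint sets of entry items. This needs checking only when their entry items have the same kind, which occurs in three cases.

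- After lines 2, 7 and 15, the successors belong to different classes within two consecutive strips. Their pointers are distinct because $2p<K$.
- After line 9, their fillers have different residues modulo $n$.
- After line 10, their tokens have homes in different strips.

A winding state has one successor, which has one entry item. This proves the first claim.

For the second, compare each out-weight with the next in-weight. The comparisons that are not immediate are

$$R+15<(c+1)B_q,\qquad (s+1)B_{q+1}+2K-1<E,\qquad 12+2K<B_{q+1}\quad(q<N).$$

They follow from $B_q=(s+3)B_{q+1}$ and $B_{N+1}=2K\ge18$. ■

**Definition 4 (Prefix)** *A prefix is a sequence of choices $(c_1,\dots,c_r)$, with $0\le r\le N$, such that the slots $h_i=h(i,c_i)$ are distinct. A slot $z>r$ is vacant if $z\le n$ or $z\in\{h_1,\dots,h_r\}$.*

The choices of a complete block use all slots of the next block. Hence $\{1,\dots,n\}\cup\{h_1,\dots,h_r\}$ contains $1,\dots,r+1$. There are therefore exactly $n$ vacant slots, and $r+1$ is one of them. If level $q$ is in block $b$ and $r\in\{q-1,q\}$, all vacant slots lie in blocks $b$ and $b+1$. In particular, they are distinct modulo $K$.

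The *standard contents* of a prefix are as follows. Slot $i\le r$ holds $T_{h_i}$, a vacant slot $z$ holds $F_z$, and every other slot $z$ holds $T_z$. Store $z^*$ holds a blank if $F_z$ is in a slot, and holds $F_z$ otherwise.

At all times exactly one pointer is outside the links. This determines the contents of the links. In particular, the links adjacent to that pointer hold its neighbours in the list.

**The Intended Run:** Start in line 1 for $(1,1)$, holding $P_1$, with the standard contents of the empty prefix. The run consists of three operations.

1. **SKIP.** Suppose line 1 for $(q,c)$ is reached with the standard contents of a prefix of length $q-1$, and $h$ is vacant. Line 1 takes $F_h$ from slot $h$, and line 2 puts it back. The run continues with NEXT.

2. **EXTEND.** Suppose instead that $h$ is not vacant. Lines 1–5 put, in turn, $P_q$ in $h^*$, $F_h$ in slot $h$, $T_h$ in slot $q$, $F_q$ in $q^*$, and a blank in $h^*$. The contents are now standard for the prefix extended by $c$. Lines 6–7 pass to level $q+1$. If $q=N$, line 6 leads directly to line 9.

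3. **RETRACT.** When the choices at level $q+1$ are exhausted, line 8 leads to line 9 for $q$. In both ways of reaching line 9, the contents are standard for a prefix of length $q$. Let $c=c_q$. Lines 9–12 put, in turn, $Q_q$ in $q^*$, $F_q$ in slot $q$, $T_h$ in slot $h$, and $F_h$ in $q^*$. A cell exchange, called the *flush*, then exchanges $F_h$ with the blank in $h^*$. Line 13 obtains $P_q$. Lines 14–15 take $F_h$ from $h^*$ and put it back. The run continues with NEXT and the standard contents of the shortened prefix.

The flush may be delayed. However, the exchange in line 14 must wait for it, because $P_q$ does not fit $q^*$. We regard every such timing as intended.

Each intended exchange gains $1$, except that putting $P_q$ in $h^*$ gains $2$. For example, line 3 gains $cB_q+5-(A+4)=1$, and line 10 gains $(R+3)-(E+2)-cB_q=1$. Thus the intended run is improving. It is a depth-first traversal of all prefixes.

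**Lemma 4** *Along the intended run, the only improving cell exchange is the flush.*

**Proof:** Let the current level $q$ lie in block $b$.

*Exchanges involving a token.* Tokens fit only slots. By (G2), two tokens have at most one slot in common. The slots of a token lie in two consecutive blocks, so a token and a filler also have at most one slot in common.

The only other item that enters a slot is $P_q$, which occupies slot $h$ during SKIP. The tokens that fit $h$ are then in blocks $b$ and $b+2$, where $P_q$ fits no slot. Hence no cell exchange involves a token.

*Exchanges involving a link.* The two items would be consecutive pointers with a second cell in common. Outside the links, $Q_z$ fits only $z^*$. The pointers $P_z$ and $P_{z+1}$ fit only slots and stores one or two blocks later, modulo $k$. Since $k\ge3$, there is no such cell.

*Other exchanges.* An improving exchange must raise the weight of at least one of its items. Every non-token item in a slot or store already has its largest cell weight, with two exceptions.

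The first is $P_q$ in slot $h$. To gain, it must move to a store whose content fits slot $h$. That content would have to be $F_h$, but $F_h$ is held.

The second is $F_h$ in $q^*$. All slots congruent to $h$ then hold tokens. So $F_h$ can gain only by moving to $h^*$, which is the flush. ■

**Lemma 5** *Along the intended run, every improving hand exchange is intended.*

**Proof:** In a winding state, the only hand exchanges are steps along the pointer list, and only the intended direction improves. For the other states, let the current level $q$ lie in block $b$.

*Lines other than 10.* Call an accepted item *foreign* if it is not an item of the current instruction. It then belongs to another level $q'$ with the same strip and parity as $q$. In lines involving $c$, the slot $h(q',c)$ is in the strip of $h$, and by (G1) it is not in $\Gamma(q)$. We first rule out improving exchanges with foreign items, according to the item held.

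- **A pointer.** Its neighbours in the list are not foreign, by parity. This settles lines 6–8 and 13, which accept only pointers. Outside the links, $Q_q$ fits only $q^*$, which holds $F_q$, $F_h$ or a blank. The other cells of $P_q$ hold blanks, items $F_z$ or $T_z$ with $z\in\Gamma(q)$, or tokens with homes outside block $b+1$. None of these is foreign.

- **The token $T_h$.** Slots $h$ and $q$ hold $F_h$ and $F_q$. Any other slot $r$ that $T_h$ fits is in another strip of block $b$. It holds $F_r$ or a token $T_z$ with $z\in\Gamma(r)\setminus\{h\}$. Such a $z$ is outside the strip of $h$. Neither item is accepted.

- **A filler $F_z$, where $z\in\{q,h\}$.** Slot $z$ and store $z^*$ hold no foreign item. The other slots congruent to $z$ hold tokens with homes outside block $b+1$. Every other store $r^*$ that $F_z$ fits is in the block preceding that of $z$, modulo $k$. It holds $F_r$, a blank or $Q_q$, none of which is foreign.

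- **A blank.** In line 5, all foreign items are in links, which blanks do not fit. In line 4, exchanging the blank for an accepted filler loses $1$.

It remains to consider exchanges among the items of the current instruction. Every item other than a blank has a unique location. So, apart from the intended exchanges and their reversals, only the following cases arise.

- In line 2 of EXTEND, $F_h$ can be exchanged with $P_q$ in $h^*$. The gain is $(A+3)-(A+2)-1=0$.
- In line 2, $P_q$ and $T_h$ cannot be exchanged. When $P_q$ is held, $T_h$ is in block $b$. When $T_h$ is held, $P_q$ is in a store.
- In line 4, the only blank that $F_q$ can reach is in $q^*$. Its other stores belong to block $b-1$ modulo $k$, which has no vacant slot.
- In line 5, exchanging two blanks gains $0$, and exchanging a held $P_q$ for a blank loses $1$.

*Line 10.* The state accepts $F_{q'}$ and $T_z$, where $z\in\Gamma(q')$, the level $q'$ is in the period of $q$, and $q'\equiv q\pmod n$.

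Suppose $F_q$ is held. Slot $q$ gives the intended exchange. Earlier slots congruent to $q$ modulo $K$ hold tokens chosen in earlier periods, which are not accepted. A later such slot $z$ holds $T_z$, which is not accepted by (G3). Store $q^*$ holds $Q_q$. Every other store $r^*$ that $F_q$ fits holds $F_r$, which is not accepted by (G3).

Suppose $T_h$ is held. Slot $q$ gives the reversal of the intended exchange. Slot $h$ holds $F_h$, which is not accepted by (G3). Any other slot $r$ that $T_h$ fits holds $F_r$, with $r\not\equiv q\pmod n$, or $T_z$, with $z\in\Gamma(r)\setminus\{h\}$. In the latter case $z\notin\Gamma(q)$ by (G2). Neither item is accepted. ■

### 4.3 Size and Time Complexity

**Proof of Theorem 1:** By Lemmas 3–5, every maximal improving sequence of moves is an intended run. It therefore visits every prefix of length $N$.

Such a prefix chooses a perfect matching in each of $k^2$ copies of an $s$-regular bipartite graph with $n$ vertices on each side. The permanent of a doubly stochastic $n\times n$ matrix is at least $n!/n^n$ [Egorychev, 1981], [Falikman, 1981]. So each copy has at least $s^nn!/n^n\ge(s/\mathrm e)^n$ perfect matchings. By Lemma 2, every complete run of swap search makes at least $(s/\mathrm e)^N$ swaps.

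We now bound the order of the matrix. There are at most $2k^2s+2k\le4k^2s$ classes. The lines other than 10 thus have at most $14s\cdot4k^2s\le56K$ states, since $K=ksp\ge k^2s^2$. Line 10 has $kn=K$ states. There are at most $N+4K$ items. The order is therefore at most

$$N+118K=(k^2+118k)sp.$$

Given a large $m$, put $k=\lceil\ln m\rceil$ and $M=m/(k^2+118k)$. By Bertrand's postulate, choose a prime $p$ between $\sqrt{kM}$ and $2\sqrt{kM}$. Put $s=\lfloor M/p\rfloor$. Then $p\ge ks$ and the order is at most $m$. Pad the matrix to order $m$ with words that have one private position each. We have

$$N=m\bigl(1-O(1/\ln m)\bigr),\qquad \ln s=\tfrac12\ln m-O(\ln\ln m).$$

Hence $N\ln(s/\mathrm e)=\frac12m\ln m-O(m\ln\ln m)$, and Lemma 1 completes the proof. ■

**Proof of Theorem 3:** Here we need only one long improving run, so unintended moves are harmless. Use blocks of any size $n\ge3$ and take $s=n$. Let $h(q,c)$ be the slot in the next block that is congruent to $q+c$ modulo $n$.

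Keep both tables and the separate winding states. Let all other instructions share a state when they have the same line, the same period and the same choice, if any. Line 9 has an arc to line 10 for every choice. The weights remain well defined, since within a state every non-blank item determines its level.

The intended run is still legal and improving, as its description did not use (G1)–(G3). It now visits $(n!)^{k^2}\ge(n/\mathrm e)^N$ prefixes of length $N$. There are at most $15kn+2k\le17K$ states, so the matrix has order at most $N+38K$. Take $k=\lceil\ln m\rceil$ and $n=\lfloor m/(k^2+38k)\rfloor$, and pad as before. Then $N\ln(n/\mathrm e)=m\ln m-O(m\ln\ln m)$. Apply Lemma 2(i) and Lemma 1. ■

## 5 Upper Bound

When a best swap gains $\delta$, the current permutation is locally optimal up to $\delta$. There can be $m!$ such permutations, for instance when $w$ is constant. We show that they cannot have many well-separated weights.

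Let $X$ be a set of index pairs, called *entries*, at which $w$ is finite. Two entries $(j,i)$ and $(j',i')$, with $j\ne j'$ and $i\ne i'$, are *adjacent in $X$* if all four corners of their rectangle lie in $X$ and

$$w(j,i')+w(j',i)\ge w(j,i)+w(j',i').$$

The next lemma is the counting argument of [Kővári *et al.*, 1954].

**Lemma 6** *If $|X|\ge2m^{3/2}$, some entry has at least $|X|^3/(16m^4)$ neighbours in $X$.*

**Proof:** Put $D=|X|/m$. By convexity, at least $m\binom D2\ge mD^2/4$ pairs of entries share a column. So two rows share on average $\mu\ge D^2/(2m)\ge2$ columns. By convexity again, $X$ contains at least $\binom m2\binom\mu2\ge D^4/32$ rectangles. At least one diagonal of each is an adjacent pair. The average degree is therefore at least $D^3/(16m)$. ■

**Lemma 7** *Let $m$ be large, $\delta>0$, and $S$ a set of permutations of finite weight. Suppose that no swap raises the weight of a member by more than $\delta$, and that any two members differ in weight by more than $m\delta/2$. Then $|S|\le(12\,\mathrm e^{17}\sqrt m\,\ln^2m)^m$.*

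**Proof:** Put $\lambda=\ln m$ and $\Theta=4\lambda m^{3/2}$. View permutations as sets of entries, and fix an order on all entries. The following random procedure turns $\pi\in S$ into a fingerprint $Z$ and a permutation $\pi'$.

Initially $X$ consists of all finite entries, $U=\pi$, and $Z=\pi'=\emptyset$. While $|X|>\Theta$, let $\alpha$ be the first entry of maximum degree in $X$, let $Y$ be its neighbourhood, and put $\theta=(|X|/\Theta)^2>1$. Do one of the following.

1. If $\alpha\notin U$, delete $\alpha$ from $X$.
2. If $\alpha\in U$ and $|Y\cap U|\ge\theta$, choose $\alpha'\in Y\cap U$ uniformly. Remove $\alpha,\alpha'$ from $U$ and add the other two corners of their rectangle to $\pi'$. Delete $\alpha$ from $X$.
3. Otherwise add $\alpha$ to $Z$. Move $\alpha$ and $Y\cap U$ from $U$ to $\pi'$, and call these entries *exceptional*. Delete $\alpha$ and $Y$ from $X$.

At the end, move the rest of $U$ to $\pi'$. Throughout, $U\subseteq X$.

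*The output determines the input.* The permutation $\pi'$ arises from $\pi$ by disjoint swaps, each with gain in $[0,\delta]$. Thus

$$W(\pi)\le W(\pi')\le W(\pi)+m\delta/2.$$

So $\pi'$ determines $\pi\in S$. It then determines the swaps, and hence all random choices.

*The fingerprint determines the successive sets $X$.* Cases 1 and 2 change $X$ in the same way, and case 3 occurs exactly when $\alpha\in Z$. Let $\rho_Z(\beta)$ be the size of the last set $X$ that contains the entry $\beta$. List the entries of the final set first, followed by the others in reverse order of deletion. The $r$th entry has $\rho_Z\ge r$, so

$$\sum_\beta\frac1{\rho_Z(\beta)}\le1+\ln m^2\le3\lambda.\tag{1}$$

*There are few exceptional entries.* Lemma 6 gives $|Y|\ge\theta\lambda^2|X|/m$. Each use of case 3 therefore creates at most

$$2\theta\le\frac{2m}{\lambda^2}\cdot\frac{|Y|}{|X|}$$

exceptional entries. By (1), the ratios $|Y|/|X|$ in these steps sum to at most $3\lambda$. There are thus at most $6m/\lambda$ exceptional entries. They include $Z$, so there are at most $(m^2+1)^{6m/\lambda}\le\mathrm e^{13m}$ possible fingerprints.

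*Counting outputs.* Give an output the mass

$$\omega(Z,\pi')=\prod_{\beta\in\pi'}\frac1{\rho_Z(\beta)}.$$

By (1), the outputs with a given $Z$ have total mass at most $(3\lambda)^m/m!$.

For a lower bound, consider the factors separately. The two entries added in case 2 lie in the current $X$. Together they contribute at least $|X|^{-2}=\Theta^{-2}\theta^{-1}$, and their choice had probability at most $\theta^{-1}$. An entry added at the end contributes at least $\Theta^{-1}$. An exceptional entry contributes at least $m^{-2}\ge\Theta^{-1}m^{-1/2}$. Hence

$$\omega(Z,\pi')\ge\Theta^{-m}\mathrm e^{-3m}\,Pr(\text{the procedure on }\pi\text{ outputs }(Z,\pi')).$$

Different members of $S$ have disjoint sets of outputs. Summing gives

$$|S|\,\Theta^{-m}\mathrm e^{-3m}\le\mathrm e^{13m}(3\lambda)^m/m!.$$

The lemma follows from $m!\ge(m/\mathrm e)^m$. ■

**Proof of Theorem 2:** Consider the alignments to which step 3 applies a swap. Steps 4 and 2 never lower the score. So the scores strictly increase, and all but possibly the first are positive.

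Group the alignments of positive score by their fertility vector, their set of null-aligned words, and the gain $\delta$ in log score of the chosen swap. There are at most $2^{m+l}$ fertility vectors and $2^m$ sets of words. For a fixed fertility vector, $\delta$ is determined by two words and two occupied positions, so it takes at most $m^4$ values.

Fix a group. Replace each target position $i\ge1$ by $\phi_i$ copies, and give a non-null word $j$ the weight $\ln(\mathtt t(f_j|e_i)\,\mathtt d(j|i,l,m))$ at each copy. Give each null-aligned word a private position of weight $0$. Every alignment in the group is then represented by a permutation, whose weight differs from the log score by a constant. No swap raises this weight by more than $\delta$.

Consecutive members of the group differ in weight by at least $\delta$. Keeping every $m$th member therefore gives a set to which Lemma 7 applies. The number of iterations is at most

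$$1+2^{2m+l}m^5\,(12\,\mathrm e^{17}\sqrt m\,\ln^2m)^m.$$

Since $m^{m/2}\le\mathrm e^{m/2}\sqrt{m!}$, the theorem follows. ■

## 6 Conclusions

For two sentences of length $m$, choosing the best swap reduces the worst case of generator search from $(m!)^{1-o(1)}$ to $(m!)^{1/2+o(1)}$ iterations, and no choice of improving swaps lowers the exponent further. These are worst-case results and do not predict the behaviour on trained models. We leave open the corresponding exponent for *Decoding*, where the target sentence also changes during the search.
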